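# How Many Examples Does It Take to Split a Prototype?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Distributed Clustering Algorithm of Hulth and Grenholm predicts the *split gain* of a cluster from distances between consecutive examples. We determine how far this idea can be improved. The examples are independent points of $\mathbb R^d$ and the prototype is fixed. A rule sees the distances from each example to the prototype and to the $\ell$ preceding examples, and must tell minimal split gain from a gain that is larger by at least $\delta$. For fixed $d$, small $\delta$ and every window $1\le\ell\le d-1$, the optimal number of examples is of order $\delta^{-4}$ if $2\le d\le6$, $\delta^{-4}\log^3(1/\delta)$ if $d=7$, and $\delta^{-(d+1)/2}$ if $d\ge8$. At $\ell=d$ it drops to $\delta^{-2}$. For $d\ge5$ the original roundness test, computed with ordinary averages, needs at least order $\delta^{-d}$ examples.

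## 1 Introduction

An incremental clustering algorithm must decide when one prototype should become two. Hulth and Grenholm (1998) base this decision on the *split gain*, the rate at which the mean distance to the nearest prototype falls when two copies of a prototype move apart. Their Distributed Clustering Algorithm (DCA) does not estimate the gain directly. It compares each example with the previous one, and forms a quantity called *roundness* from two averages of these distances. Their Theorem 1 says that nearly maximal roundness forces nearly minimal split gain.

That theorem concerns exact expectations, whereas a robot has seen only finitely many examples. The authors observe that roundness is numerically unstable in high dimensions, and suggest changing an exponent. One could go further, and use any function of the distances, or remember several earlier examples.

How much can such changes achieve? Suppose that a gain exceeding the minimum by $\delta$ is to be detected, from the distances between each example, a fixed prototype and the $\ell$ preceding examples. For fixed $d$ and $\delta\to0$, we prove that the following numbers of examples are necessary and sufficient, up to factors depending on $d$ (Theorems 2–4).

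| | $2\le d\le6$ | $d=7$ | $d\ge8$ |
|---|---|---|---|
| $1\le\ell\le d-1$ | $\delta^{-4}$ | $\delta^{-4}\log^3(1/\delta)$ | $\delta^{-(d+1)/2}$ |
| $\ell\ge d$ | $\delta^{-2}$ | $\delta^{-2}$ | $\delta^{-2}$ |

For $d\ge5$, thresholding the roundness computed with ordinary averages requires at least order $\delta^{-d}$ examples (Theorem 5). So in high dimensions the exponent can be cut to $(d+1)/2$, and no rule with a window shorter than $d$ can cut it further. Remembering $d-1$ examples gives the same rate as remembering one. Remembering $d$ removes the dimension from the exponent.

Section 2 defines the problem and gives an optimal rule. Section 3 describes the difficult clusters. The theorems and their proofs are in the appendices.

## 2 The Splitting Problem

Let $d\ge2$ and put the prototype at the origin. A *cluster* is a probability distribution $\mu$ on $\mathbb R^d$ with a density. The examples $X_1,\dots,X_n$ are independent samples from $\mu$, with directions $U_t=X_t/|X_t|$. The split gain is

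$$G(\mu)=\max_{|\xi|=1}E|\xi\cdot U_1|.$$

The average of $E|\xi\cdot U_1|$ over unit vectors $\xi$ is a number $\gamma$ that does not depend on $\mu$. Hence $G(\mu)\ge\gamma$, with equality for the uniform distribution $\mu_0$ on the unit ball.

### 2.1 Defining a *window rule*

A *rule with window* $\ell$ decides whether to split, using any function, possibly randomised, of the numbers

$$|X_t|\quad(1\le t\le n),\qquad |X_t-X_s|\quad(1\le t-s\le\ell).$$

It may store all these numbers and compute without limit. Equivalently, it sees the radii and the inner products $U_t\cdot U_s$ for $|t-s|\le\ell$. Roundness has window 1, whatever exponents and sliding averages are used. The radii come at no cost, since the DCA computes them when it selects a prototype.

A rule is *$\delta$-correct* if it splits with probability at most $1/3$ whenever $G(\mu)=\gamma$, and with probability at least $2/3$ whenever $G(\mu)\ge\gamma+\delta$. Let $n(d,\ell,\delta)$ be the least $n$ for which such a rule exists.

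### 2.2 An optimal rule

Let $\tau$ be the distribution of one coordinate of a uniform unit vector. Let $p_k$ be its orthonormal polynomials, with $p_k(1)>0$, and let $N_k$ be the dimension of the spherical harmonics of degree $k$. Put

$$M=\lceil C_1\delta^{-1/2}\rceil,\qquad \varphi=\sum_{\substack{2\le k\le4M\\k\text{ even}}}k^{-(d+2)/3}\sqrt{N_k}\,p_k,\qquad V=\int\varphi^2d\tau,\qquad m=\frac{c_1\delta^2}{V}.\tag{1}$$

The constants $C_1,c_1>0$ depend only on $d$ and are chosen in Proof 3.

1. Read the examples in disjoint consecutive pairs.
2. Compute $Z_i=U_{2i-1}\cdot U_{2i}$ by the law of cosines.
3. Keep the average $A$ of $\varphi(Z_i)$ and the average $B$ of $\varphi(Z_i)^2$.
4. After $n$ examples, split if $A\ge m/2$ or $B\ge6V$.

Like the roundness test, this rule stores one example and two averages.

## 3 Examples

### 3.1 A rippled ball

Fix a unit vector $e$. Let $f$ be an even function on $[-1,1]$ with $|f|\le1$ and $\int f\,d\tau=0$, and define

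$$d\mu_f(x)=\bigl(1+f(e\cdot x/|x|)\bigr)\,d\mu_0(x).$$

This cluster is symmetric about the prototype, and taking $\xi=e$ shows that

$$G(\mu_f)\ge\gamma+\int|z|f(z)\,d\tau(z).\tag{2}$$

All our lower bounds already hold for distinguishing $\mu_0$ from one such cluster.

For $d\ge8$ we take $f$ to be a ripple of width about $h=\sqrt\delta$ around the equator. The exponent can be understood informally. Two consecutive directions are within $h$ of each other with probability about $h^{d-1}$. The ripple changes this probability by a relative amount $h$, which takes $h^{-(d+1)}$ examples to notice. The main task is to prove that no pattern spread over many overlapping windows does better. For $d\le6$ a broad, faint ripple is harder to detect. For $d=7$ ripples of logarithmically many widths are superposed.

### 3.2 A folded stream

Any $d-1$ consecutive examples span a hyperplane through the prototype. Reflecting all later examples in that hyperplane changes nothing that a rule with window $d-1$ can see. We may therefore toss a coin at every step and fold the rest of the stream on heads. In the folded stream the axis of the ripple performs a random walk, so evidence about its position decays. Theorem 1 makes this quantitative.

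### 3.3 High-dimensional data

Hulth and Grenholm test the DCA in dimension 16. There the exponent of $1/\delta$ is at least 16 for the roundness test of Theorem 5. It is 8.5 for the best rule with any window from 1 to 15, and 2 for window 16.

Theorem 2 also controls the dependence on $d$. For an absolute constant $C$ and all $d\ge C$,

$$n(d,d-1,d^{-7})\ge(d/C)^{(d+1)/2},\qquad n(d,d,d^{-7})\le576\,d^{14}.$$

One more remembered example thus turns a superexponential requirement into a polynomial one.

## 4 Comparison with Other Results

We know of no earlier bounds for $n(d,\ell,\delta)$. The closest work, and the sources of our tools, are listed below.

**Tests of uniformity.** The kernel in (1) is of the kind used in the Sobolev tests of Giné (1975). Jiang and Pham (2025) characterise uniformity on the sphere by the law of one inner product, and obtain optimal tests from all pairs of examples. Lower bounds that allow all pairs cannot exceed order $\delta^{-2}$ for our problem, by Theorem 4.

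**Linear-time kernel tests.** Averaging over disjoint pairs is the device of Gretton et al. (2012). Schrab et al. (2022) prove power guarantees for more general sets of pairs, and compare them with optimal rates for complete data. Our lower bound holds for every function of the observed distances, and matches the upper bound under the same restriction.

**Partly observed Gram matrices.** Brennan et al. (2021) study when selected entries of a Gaussian Gram matrix look independent, as the dimension grows. In our problem the dimension may be fixed, and the entries may be strongly dependent under both hypotheses.

**Distance geometry.** The reflection ambiguity of section 3.2, and its removal by one more distance, are classical (Liberti et al., 2014). Walks generated by independent random reflections were analysed by Porod (1996). What we add is the statistical cost of the ambiguity. Our reflections are dependent, and are determined by the examples that carry the signal.

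**Orbit recovery.** Fourth-power rates are familiar when a signal first appears in quadratic invariants (Bandeira et al., 2023). Abraham et al. (2025) allow the hidden group elements to form a Markov chain. These models have additive noise rather than missing distances.

**Hidden directions.** Diakonikolas et al. (2017) hide a perturbation with vanishing moments along one direction, to obtain lower bounds for statistical query algorithms. We borrow this idea, and combine it with the second moment method for testing (Ingster and Suslina, 2003).

## 5 Discussion

The difficulty that roundness has in high dimensions comes from two sources. One is the heavy tail of $|X_t-X_{t-1}|^{2-d}$, which a better kernel avoids. The other is that short windows do not fix a common coordinate system, and no choice of statistic repairs this.

The lower bounds concern distances in a sliding window. They do not cover rules that use coordinates, or that keep selected examples indefinitely as landmarks. They also assume a fixed prototype, as does the original analysis of split gain. The rule of section 2.2 is only guaranteed to keep clusters whose gain is exactly minimal. We have not determined the cost, with a short window, of separating two gains that are both above the minimum.

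## A Ripples and Majorants

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, and not even on $d$ where they are called absolute.

Let $\sigma$ be the uniform distribution on the unit sphere and $H_k$ the space of spherical harmonics of degree $k$. Unmarked norms are those of $L^2(\sigma)$ or $L^2(\tau)$. Write $\hat f_k=\int fp_k\,d\tau$. We use the following standard facts (Groemer, 1996).

* The $H_k$ are mutually orthogonal and irreducible under the orthogonal group. For $k\ge1$, their dimensions are $N_k=\binom{k+d-2}{d-2}+\binom{k+d-3}{d-2}\asymp k^{d-2}$.
* An orthonormal basis $(S_{kj})_j$ of $H_k$ satisfies the addition formula $\sum_jS_{kj}(x)S_{kj}(y)=\sqrt{N_k}\,p_k(x\cdot y)$. Also $|p_k|\le p_k(1)=\sqrt{N_k}$.
* The operator $Fu(y)=\int f(\xi\cdot y)u(\xi)\,d\sigma(\xi)$ acts on $H_k$ as multiplication by $\hat f_k/\sqrt{N_k}$.
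* An even measure $\nu$ on the sphere is determined by the function $\xi\mapsto\int|\xi\cdot u|\,d\nu(u)$.

The density of $\tau$ is $w(z)=c_d(1-z^2)^{(d-3)/2}$, where $c_d=\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))$. Put $\rho=d^{-1/2}$. Since $c_d/\sqrt d$ is bounded below, there is an absolute $c_0\in(0,1]$ with

$$\rho\,w(z)\ge c_0\qquad(|z|\le\rho).\tag{3}$$

Erdélyi et al. (1994) prove that the orthonormal Jacobi polynomials $P$ with parameters $a,b\ge-1/2$ satisfy
$$(1-z)^{a+1/2}(1+z)^{b+1/2}P(z)^2\le C\bigl(2+\sqrt{a^2+b^2}\bigr)$$
on $[-1,1]$, with $C$ absolute. Thus $w(z)\sqrt{1-z^2}\,p_k(z)^2\le Cd$. By (3), again with $C$ absolute,

$$|p_k(z)|\le Cd^{1/4}\qquad(|z|\le\rho,\ k\ge0).\tag{4}$$

**Lemma 1** *For each integer $M\ge1$ there is an even function $h_M$ with $|h_M|\le1$, orthogonal in $L^2(\tau)$ to all polynomials of degree less than $2M$, such that*

$$\int|z|h_M\,d\tau\ge\frac{c}{\sqrt d\,M^2},\qquad\|h_M\|^2\le\frac CM,\qquad\sup_k\Bigl|\int h_Mp_k\,d\tau\Bigr|\le\frac{Cd^{1/4}}M.$$

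*The constants are absolute.*

**Proof** For $|\theta|<\pi/2$ put

$$\Psi(\theta)=-c_0\cos^2\theta\left(\frac{\sin M\theta}{M\sin\theta}\right)^2\cos4M\theta.$$

At $z=\rho\sin\theta$ let $h_M(z)=\Psi(\theta)/(\rho w(z)\cos\theta)$, and let $h_M=0$ for $|z|\ge\rho$. Then $h_M\,d\tau=\Psi\,d\theta$, and $|h_M|\le1$ by (3). Moreover $\int|h_M|\,d\tau=\int|\Psi|\,d\theta\le\pi/M$. With (4), this gives the last two estimates.

The product of the two squares in $\Psi$ equals $\sum_{|j|\le M}a_je^{2ij\theta}$, where $a_j=a_{-j}\ge0$ and $\sum a_j=1$. Hence

$$\Psi(\theta)=-c_0\sum_{|j|\le M}a_j\cos\bigl(2(2M+j)\theta\bigr).$$

Only the functions $\cos2r\theta$ with $M\le r\le3M$ occur. An even polynomial in $\sin\theta$ of degree less than $2M$ involves only $r<M$, and so is orthogonal to $\Psi$. Odd polynomials are orthogonal to it by parity. Finally,

$$\int_{-\pi/2}^{\pi/2}|\sin\theta|\cos2r\theta\,d\theta=-\frac2{4r^2-1},$$

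so $\int|z|h_M\,d\tau\ge c_0\rho/(18M^2)$. □

The next lemma is a one-sided approximation of the type introduced by Freud (1955).

**Lemma 2** *For each integer $M\ge1$ there is an even polynomial $Q=Q_M$ of degree less than $4M$, with $Q(z)\ge|z|$ on $[-1,1]$, such that*

$$\hat Q_0\le\gamma+CM^{-2},\qquad\sum_{k\ge r}\hat Q_k^2\le Cr^{-3}\quad(1\le r\le4M).$$

**Proof** All angles lie in $[-\pi/2,\pi/2]$. Let $J(u)$ be the multiple of the Jackson kernel $(\sin Mu/\sin u)^4$ for which $\int J(u)\cos u\,du=1$. Then $J(u)\le CM(1+M|u|)^{-4}$. Define

$$Q_M(\sin\theta)=\int|\sin(\theta-u)|J(u)\,du.$$

This convolution of even $\pi$-periodic functions is a combination of $\cos2j\theta$ with $j\le2M-2$. So $Q_M$ is an even polynomial of degree less than $4M$.

Averaging over $\pm u$ replaces $|\sin(\theta-u)|$ by $\max(|\sin\theta|\cos u,\ \cos\theta|\sin u|)$. Therefore, at $z=\sin\theta$,

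$$0\le Q_M(z)-|z|=\int_{|u|>|\theta|}\sin(|u|-|\theta|)J(u)\,du\le\frac{C}{M(1+M|z|)^2}.$$

The density $w$ is bounded on $[-1/2,1/2]$, and elsewhere the error is at most $CM^{-3}$. So the error has $\tau$-integral at most $CM^{-2}$ and squared norm at most $CM^{-3}$. For $1\le j\le M$ it follows that

$$\sum_{k\ge4j}\hat Q_k^2\le\|Q_M-Q_j\|^2\le Cj^{-3}.$$

Take $j=\lfloor r/4\rfloor$ if $r\ge4$, and use $\|Q_M\|\le C$ otherwise. □

## B Short Windows

**Theorem 1** *Put $K=2d^3$. Let $f$ be as in section 3.1, with $0<2K\|f\|\le1$, and define*

$$\lambda=\sup_k\frac{|\hat f_k|}{\sqrt{N_k}},\qquad\beta^2=\sum_k\frac{\hat f_k^4}{N_k},\qquad\kappa=\min\bigl\{2K\lambda\|f\|,\ K\beta+2K^2\lambda\|f\|^2\bigr\}.$$

*If a rule has window at most $d-1$, and its probabilities of splitting $\mu_f$ and $\mu_0$ differ by at least $1/3$, then $n\ge1/(3\kappa^2)$.*

**Proof 1** Under both distributions the radii have the same law and are independent of the directions. They may be treated as part of the rule's randomisation.

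*Step 1: folding.* Take independent uniform unit vectors $\xi_1$ and $Y_{3-d},\dots,Y_0$ (there are no such $Y$ when $d=2$), and independent fair bits $\varepsilon_t$. For $t=1,2,\dots$ do the following.

* Given the past, draw $Y_t$ with density $1+f(\xi_t\cdot y)$ relative to $\sigma$.
* Let $R_t$ be the reflection in the span of $Y_{t-d+2},\dots,Y_t$, which is almost surely a hyperplane.
* Put $\xi_{t+1}=R_t^{\varepsilon_t}\xi_t$.

Choose an orthogonal matrix $O_1$, measurably in $\xi_1$, with $O_1\xi_1=e$. Put $O_{t+1}=O_tR_t^{\varepsilon_t}$, so that $O_t\xi_t=e$ for all $t$. Given the past, $U_t=O_tY_t$ has density $1+f(e\cdot u)$. The $U_t$ are therefore independent directions from $\mu_f$.

If $1\le t-s\le d-1$, each of $R_s,\dots,R_{t-1}$ fixes $Y_s$. Hence $O_tY_s=U_s$ and $U_t\cdot U_s=Y_t\cdot Y_s$. It thus suffices to bound the total variation distance between the $Y$-process and independent uniform vectors.

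*Step 2: the likelihood ratio.* Write $f_y(\xi)=f(\xi\cdot y)$ and $P_tu=(u+u\circ R_t)/2$. Each $P_t$ is an orthogonal projection in $L^2(\sigma)$ that fixes constants and commutes with $F$. Define

$$q_0=1,\qquad q_t=P_t\bigl[(1+f_{Y_t})q_{t-1}\bigr],\qquad L_t=\int q_t\,d\sigma.$$

By induction, $q_t(\xi)$ is the joint density of $(Y_s)_{s\le t}$ and $\xi_{t+1}$, relative to the product of uniform measures. So $L_n$ is the likelihood ratio.

From now on, expectations are taken with all $Y_t$ independent and uniform. For a random function $v$ write $\|v\|_*=(E\|v\|^2)^{1/2}$. Put $u_t=q_t-L_t$ and $\Lambda_t=(EL_t^2)^{1/2}$. Let $\eta_t$ be $f_{Y_t}q_{t-1}$ minus its $\sigma$-mean. Then

$$L_t=L_{t-1}+(Fu_{t-1})(Y_t),\qquad u_t=\sum_{i=1}^tP_t\cdots P_i\eta_i.\tag{5}$$

The function $Fu_{t-1}$ has mean zero, and $Y_t$ is independent of the past. This gives

$$\Lambda_t^2=\Lambda_{t-1}^2+\|Fu_{t-1}\|_*^2.\tag{6}$$

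Independence also gives, for any $v$ determined by $(Y_s)_{s<t}$,

$$\|f_{Y_t}v\|_*=\|f\|\,\|v\|_*.\tag{7}$$

*Step 3: decay.* Let $P$ be the projection associated with a uniformly random hyperplane. The self-adjoint operator $E(I-P)$ commutes with the orthogonal group, so it is a scalar on each $H_k$. Taking traces, this scalar is the proportion of the dimension of $H_k$ that is odd in $x_d$.

A harmonic of degree $k$ that is odd in $x_d$ is determined by its normal derivative on $x_d=0$. That derivative can be any homogeneous polynomial of degree $k-1$ in $d-1$ variables. For $k\ge1$ the proportion is therefore

$$\binom{k+d-3}{d-2}\Big/N_k=\frac k{2k+d-2}\ge\frac1d.$$

So $E\|v-Pv\|^2\ge\|v\|^2/d$ for each fixed $v$ of mean zero.

Now let $v$ have mean zero and be determined by $(Y_s)_{s\le i}$. Put $r=d-1$, $v_0=v$ and $v_j=P_{i+j}v_{j-1}$. Since $v_r$ lies in the range of $P_{i+r}$,

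$$\|v-P_{i+r}v\|^2\le\|v-v_r\|^2\le r\sum_{j=1}^r\|v_{j-1}-v_j\|^2=r\bigl(\|v\|^2-\|v_r\|^2\bigr).$$

The hyperplane of $P_{i+r}$ is spanned by $Y_{i+1},\dots,Y_{i+r}$, so it is uniform and independent of $v$. Taking expectations gives $\|v_r\|_*^2\le(1-d^{-2})\|v\|_*^2$. Iterating over blocks of length $r$,

$$\|P_t\cdots P_{i+1}v\|_*\le(1-d^{-2})^{\lfloor(t-i)/r\rfloor/2}\|v\|_*.$$

These factors, summed over $t-i\ge0$, total at most $2d^2r\le K$. Apply this in (5) with $v=P_i\eta_i$, and then with $v=P_iF\eta_i$. The triangle inequality yields

$$\|u_t\|_*\le K\max_{i\le t}\|\eta_i\|_*,\qquad\|Fu_t\|_*\le K\max_{i\le t}\|F\eta_i\|_*.\tag{8}$$

*Step 4: growth of the second moment.* By (6), $\Lambda_t$ is nondecreasing. We claim that

$$\|u_t\|_*\le2K\|f\|\Lambda_t.\tag{9}$$

This holds for $t=0$. If it holds before time $t$, then $\|q_{i-1}\|_*\le2\Lambda_t$ for $i\le t$, because $2K\|f\|\le1$. By (7), $\|\eta_i\|_*\le2\|f\|\Lambda_t$, and (8) proves the claim.

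The operator $F$ has norm $\lambda$, so $\|Fu_t\|_*\le2K\lambda\|f\|\Lambda_t$. For a second estimate, note that $F$ annihilates constants and that $\|Ff_y\|=\beta$ for every $y$. Thus

$$F\eta_i=L_{i-1}Ff_{Y_i}+F(f_{Y_i}u_{i-1}).$$

By (7) and (9), $\|F\eta_i\|_*\le(\beta+2K\lambda\|f\|^2)\Lambda_{i-1}$. Together with (8), the two estimates give $\|Fu_t\|_*\le\kappa\Lambda_t$.

Now (6) shows that $EL_n^2\le(1+\kappa^2)^n$. The total variation distance is at most $\frac12(EL_n^2-1)^{1/2}$. For it to reach $1/3$ we need $n\kappa^2\ge\log(13/9)>1/3$. □

**Theorem 2** *Let $d\ge2$ and $1\le\ell\le d-1$.*

*(a) There is an absolute constant $C$ such that $n(d,\ell,\delta)\ge(Cd^6\delta)^{-(d+1)/2}$ whenever $0<\delta\le1/(Cd^6)$.*

*(b) For fixed $d$ and small $\delta$, $n(d,\ell,\delta)\ge c\delta^{-4}$.*

*(c) For $d=7$ and small $\delta$, $n(d,\ell,\delta)\ge c\delta^{-4}\log^3(1/\delta)$.*

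**Proof 2** (a) All constants in this part are absolute. Take $f=h_M/(2K)$, which meets the conditions of Theorem 1. By (2) and Lemma 1, $G(\mu_f)-\gamma\ge c_2/(d^4M^2)$. This is at least $\delta$ for

$$M=\bigl\lfloor(c_2/(d^4\delta))^{1/2}\bigr\rfloor,$$

and $M\ge1$ if $C$ is large enough.

We have $\hat f_k=0$ for $k<2M$. For $k\ge2M$ we have $N_k\ge\binom{2M+d-2}{d-2}\ge(M/d)^{d-2}$. Lemma 1 gives

$$\kappa^2\le4K^2\lambda^2\|f\|^2\le\frac{C\sqrt d}{K^2M^3}\Bigl(\frac dM\Bigr)^{d-2}\le C\Bigl(\frac dM\Bigr)^{d+1}.$$

Since $M/d\ge\frac12(c_2/(d^6\delta))^{1/2}$, Theorem 1 proves (a).

(b) Take $f=ah_1$ with $a=C\delta$, where $C$ is so large that $G(\mu_f)\ge\gamma+\delta$. For small $\delta$ Theorem 1 applies. As $\lambda\le\|f\|\le a$, we get $\kappa\le C\delta^2$.

(c) Put $S=\lfloor\frac1{10}\log_2(1/\delta)\rfloor$, $D=2^S$ and

$$f=a\sum_{j=1}^S4^jh_{2^j},\qquad a=C\delta/S.$$

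Each term contributes at least $ca$ to the integral in (2), so $G(\mu_f)\ge\gamma+\delta$ for large $C$. Also $\|f\|_\infty\le2aD^2\le C\delta^{4/5}$. Hence Theorem 1 applies for small $\delta$, and $\lambda\|f\|^2\le C\delta^{12/5}$.

Only terms with $2^{j+1}\le k$ contribute to $\hat f_k$, each by at most $Ca2^j$. So $|\hat f_k|\le Ca\min(k,D)$. Since $N_k\asymp k^5$,

$$\beta^2\le Ca^4\Bigl(\sum_{1\le k\le D}k^{-1}+D^4\sum_{k>D}k^{-5}\Bigr)\le Ca^4S.$$

Therefore $\kappa^2\le C(\delta^4S^{-3}+\delta^{24/5})\le C\delta^4S^{-3}$. □

## C Matching Rules

**Theorem 3** *For fixed $d\ge2$ and small $\delta$, the rule of section 2.2 is $\delta$-correct with $O(\delta^{-4})$ examples if $d\le6$, with $O(\delta^{-4}\log^3(1/\delta))$ examples if $d=7$, and with $O(\delta^{-(d+1)/2})$ examples if $d\ge8$.*

**Proof 3** Sums over $k$ run over the even integers in $[2,4M]$. Put $\omega_k=k^{-(d+2)/3}$. Then

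$$V=\sum_k\omega_k^2N_k\asymp\sum_kk^{(d-10)/3}\asymp\begin{cases}1,&d\le6,\\\log M,&d=7,\\M^{(d-7)/3},&d\ge8.\end{cases}\tag{10}$$

Take $Q=Q_M$ from Lemma 2, and choose $C_1$ in (1) so that $\hat Q_0\le\gamma+\delta/2$. Grouping the indices into blocks $2^j\le k<2^{j+1}$ gives

$$\sum_k\hat Q_k^2/\omega_k\le C\sum_{1\le2^j\le4M}2^{j(d-7)/3}\le CV.\tag{11}$$

Let $U,U'$ be independent directions from $\mu$, and put $Z=U\cdot U'$. By the addition formula and the Cauchy–Schwarz inequality,

$$b_k:=\sqrt{N_k}\,Ep_k(Z)=\sum_j\bigl(ES_{kj}(U)\bigr)^2,\qquad|Ep_k(\xi\cdot U)|\le\sqrt{b_k}.$$

In particular $E\varphi(Z)=\sum_k\omega_kb_k$.

Suppose that $G(\mu)\ge\gamma+\delta$, and let $\xi$ attain the gain. Since $Q(z)\ge|z|$, (11) gives

$$\frac\delta2\le EQ(\xi\cdot U)-\hat Q_0\le\sum_k|\hat Q_k|\sqrt{b_k}\le\bigl(CV\,E\varphi(Z)\bigr)^{1/2}.$$

Thus $E\varphi(Z)\ge m$ for a suitable $c_1$.

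Let $N$ be the number of pairs. Assume that $N\ge144V/m^2$ and $N\ge\sum_kN_k$, and put $v=E\varphi(Z)^2$. If $v\le12V$, Chebyshev's inequality gives

$$\Pr(A<m/2)\le\frac{48V}{Nm^2}\le\frac13.$$

If $v>12V$, we use $\|\varphi\|_\infty^2\le(\sum_k\omega_kN_k)^2\le V\sum_kN_k\le NV$ to obtain

$$\Pr(B<6V)\le\Pr(|B-v|>v/2)\le\frac{4\|\varphi\|_\infty^2}{Nv}\le\frac13.$$

In both cases the rule splits with probability at least $2/3$.

Suppose instead that $G(\mu)=\gamma$. The continuous function $E|\xi\cdot U|$ has its maximum equal to its mean, so it is constant. Hence the even part of the law of $U$ is $\sigma$. As $\varphi$ is even, $E\varphi(Z)=0$ and $E\varphi(Z)^2=V$. By the inequalities of Chebyshev and Markov, the rule splits with probability at most $4V/(Nm^2)+1/6\le1/3$.

It therefore suffices to use $C(V^3\delta^{-4}+\delta^{-(d-1)/2})$ examples. Now apply (10). □

**Theorem 4** *Let $\ell\ge d\ge2$. Then $n(d,\ell,\delta)\le\lceil576\,\delta^{-2}\rceil$. For fixed $d$ and small $\delta$, $n(d,\ell,\delta)\ge c\delta^{-2}$.*

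**Proof 4** Almost surely any $d$ consecutive directions form a basis. The first $d$ are determined by their inner products, up to a common orthogonal map. Each later one is determined by its inner products with the preceding $d$. So the rule can compute

$$\hat G=\max_{|\xi|=1}\frac1n\sum_t|\xi\cdot U_t|.$$

Let $\epsilon_t$ be independent random signs. Symmetrisation and the contraction principle for the function $|\cdot|$ each cost a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They give

$$E|\hat G-G(\mu)|\le2E\sup_\xi\Bigl|\frac1n\sum_t\epsilon_t|\xi\cdot U_t|\Bigr|\le4E\Bigl|\frac1n\sum_t\epsilon_tU_t\Bigr|\le\frac4{\sqrt n}.$$

Split when $\hat G\ge\gamma+\delta/2$. The error probability is at most $8/(\delta\sqrt n)$, which is at most $1/3$ for $n\ge576\,\delta^{-2}$.

For the lower bound take $f$ as in Proof 2(b). The likelihood ratio of the complete sample has second moment $(1+\|f\|^2)^n\le\exp(Cn\delta^2)$. Conclude as in the last lines of Proof 1. □

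## D The Roundness Test

In this appendix $A$ and $B$ denote the ordinary averages of $|X_t-X_{t-1}|^{2-d}$ and $|X_t-X_{t-1}|^2$ over $2\le t\le n$. The empirical roundness is $A^{-1/(d-2)}B^{-1/2}$.

**Theorem 5** *Fix $d\ge5$. Consider a rule that splits exactly when the empirical roundness is below a threshold, which may depend on $d$, $n$ and $\delta$. If $\delta$ is small and the rule is $\delta$-correct, then $n\ge c\delta^{-d}$.*

**Proof 5** Otherwise there are correct rules along a sequence $\delta\to0$ with $n=o(\delta^{-d})$. By Theorem 2, $n\to\infty$. Put

$$\alpha=\frac d{d-2}\in(1,2),\qquad r=n^{-2/d}.$$

Then $nr=n^{1/\alpha}$ and $\delta^2=o(r)$.

Take $f$ as in Proof 2(b), so that $|f|\le C\delta$. Draw independent pairs $(X_t,X_t')$ with marginals $\mu_0$ and $\mu_f$, and with $\Pr(X_t\ne X_t')\le C\delta$. Primes will refer to the second sample. We show that the two roundness statistics differ by much less than they fluctuate.

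*The difference.* Put $D_t=|X_t'-X_{t-1}'|^{2-d}-|X_t-X_{t-1}|^{2-d}$. The terms of $ED_t$ that are linear in $f$ vanish, since $\int|x-y|^{2-d}d\mu_0(y)$ is radial. Hence $|ED_t|\le C\delta^2$.

If $|D_t|>x$, the coupling fails at one of the two indices, and one of the two distances is less than $x^{-1/(d-2)}$. Condition on the pair at the failing index. The points at the other index have bounded densities, so

$$\Pr(|D_t|>x)\le C\delta x^{-\alpha}\qquad(x>0).$$

Truncating at $x=nr$ gives

$$E|D_t|1_{\{|D_t|>nr\}}\le C\delta r,\qquad ED_t^21_{\{|D_t|\le nr\}}\le C\delta nr^2.$$

Terms with nonadjacent indices are independent. Therefore $E|A'-A|\le C(\delta^2+\sqrt\delta\,r)=o(r)$.

Both clusters are centred and have the same radial law, so $B$ and $B'$ have the same mean $B_0$. Their standard deviations are $O(n^{-1/2})=o(r)$, because $d>4$. The means of $A$ and $A'$ are bounded. With $T=A(B/B_0)^{(d-2)/2}$, it follows that $(T-A)/r$ and $(T'-A)/r$ tend to zero in probability.

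The rule splits when $T$ exceeds some number $s$. Correctness thus implies, for each fixed $\eta>0$,

$$\tfrac13\le\Pr(T'>s)-\Pr(T>s)\le\Pr(|A-s|\le\eta r)+o(1).\tag{12}$$

*The fluctuations.* Write $\mathcal Q(W;y)=\sup_x\Pr(x\le W\le x+y)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables $W_i$ satisfy

$$\mathcal Q\Bigl(\sum_iW_i;y\Bigr)\le C\Bigl(\sum_i\bigl(1-\mathcal Q(W_i;y)\bigr)\Bigr)^{-1/2}.$$

Condition on the $X_t$ with odd $t$. Then $(n-1)A$ is a sum of $\lfloor n/2\rfloor$ independent variables $W_i\ge0$, where $W_i$ collects the terms containing $X_{2i}$.

Uniformly in the conditioning, $EW_i\le C_2$, and so $\Pr(W_i\le2C_2)\ge1/2$. For $y\ge1$ we also have $\Pr(W_i>2C_2+y)\ge cy^{-\alpha}$, since this event occurs whenever $X_{2i}$ is within a small multiple of $y^{-1/(d-2)}$ from $X_{2i-1}$. An interval of length $y$ misses one of these two ranges. Hence $1-\mathcal Q(W_i;y)\ge cy^{-\alpha}$.

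Take $y=2\eta nr=2\eta n^{1/\alpha}$ and remove the conditioning. For large $n$ this gives $\Pr(|A-s|\le\eta r)\le C\eta^{\alpha/2}$, which contradicts (12) when $\eta$ is small. □
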